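\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\prob}{\overset{P}{\longrightarrow}}

\title{\bf A Short Proof of Valid Bayesian Inference for High-Dimensional Logistic Regression with a Binary Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the conditional posterior of Ojha and Narisetty for a binary treatment effect in high-dimensional logistic regression. Their main theorem says that this posterior is asymptotically normal around an oracle maximum likelihood estimator. We give a short, self-contained proof. Each summand of the working score is a smooth function of only four scalars, so one Taylor expansion, followed by the inequalities of Hoeffding and Chebyshev, shows that the score is nearly linear. Concavity and dominated convergence then give the theorem, in the stronger form of convergence in total variation. No empirical process theory is used. We also make explicit a nondegeneracy condition on which the original proof relies, and show that it cannot be omitted.
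\end{abstract}

\noindent{\it Keywords:} Bernstein--von Mises theorem, concavity, conditional posterior, Neyman orthogonality, variance-weighted projection.

\section{Introduction}

\subsection{A Motivating Example}

How strongly is diabetes associated with chronic kidney disease, once the rest of a patient's record is taken into account? \citet{ON24} study this question with 208 patients and 2253 features. A model of this size has to be regularized, and the resulting bias can spoil an ordinary credible interval. Their remedy is to subtract a variance-weighted projection from the diabetes indicator and to form a one-dimensional posterior for the coefficient of the residual. The frequentist justification of the method rests on one limit theorem. The purpose of this paper is to prove that theorem simply.

\subsection{Problem Formulation}

Let $\mu(x)=e^x/(1+e^x)$. We observe independent triples $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, with an outcome $Y_i\in\{0,1\}$, a treatment $X_i\in\{0,1\}$, and fixed or random covariates $Z_i\in\R^d$. They satisfy
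\begin{equation}\label{model}
P(Y_i=1\mid X_i,Z_i)=\mu(X_i\theta_0+Z_i^T\beta_0),\qquad P(X_i=1\mid Z_i)=\mu(p_{0i}).
\end{equation}
The second equation only names the log-odds $p_{0i}$ of the propensity score, which may be any real-valued function of $Z_i$. The target is the conditional log-odds ratio $\theta_0$. The dimension $d$, the vector $\beta_0$ and the law of $(X_i,Z_i)$ may change with $n$.

\subsection{Literature Review}

Conditional posteriors with frequentist validity were developed by \citet{Wu23} for linear models and by \citet{ON23} for logistic models with a continuous treatment. The construction for a binary treatment, and the theorem studied here, are due to \citet{ON24}. Theirs is the only earlier proof that we know. It adapts the argument of \citet{Walker69} and rests on seven lemmas, one of which is an empirical process inequality of \citet{BCW13}. It then compares the estimated and oracle likelihoods and evaluates the perturbed Gaussian integrals that result.

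The tools that we use instead have their own history. Pairing an $\ell_1$ estimation error with the $\ell_\infty$ norm of a centered sum is standard in work on de-biasing \citep{vdG14,NL17}. Conditioning on treatments and covariates to handle an estimated propensity score is familiar from treatment effect estimation; see, for example, \citet{Farrell15}. The use of concavity to dominate a rescaled posterior comes from \citet[proof of Theorem~4.2]{HP93}, and our Lemma~\ref{concave} is a variant of their argument. Related limit theorems are given by \citet{Miller21} for generalized posteriors and by \citet{Brunel26} for log-concave likelihoods and priors. \citet{Javurek26} treat posteriors built from orthogonal losses with cross-fitted nuisance estimates. In the present problem the same observations are used at both stages.

\subsection{Our Contributions}

Our contribution is the proof, and the simplification comes from a choice of coordinates. \citet{ON24} expand the score in the estimated projection and an estimated offset. Both depend nonlinearly on a high-dimensional draw that has seen the outcomes, and this leads to an empirical process. We expand instead in the target parameter and the three scalars from which the projection is computed. The first-order nuisance term then has two parts. One is linear in the error of the outcome model, with a centered coefficient vector that does not involve the draw. The other is linear in the error of the propensity model, which has not seen the outcomes. Each part needs one elementary inequality.

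The resulting bound on the score gives the local shape of the posterior, its tails, and the behavior of the oracle estimator. We need no separate concentration result for the projection, no comparison of estimated and oracle Hessians, no uniform law of large numbers, and no asymptotic theory of maximum likelihood.

Section~\ref{method} recalls the procedure. Section~\ref{theory} states the assumptions and results, and Section~\ref{conclusion} concludes. Appendix~\ref{proofs} contains the complete proof. Appendix~\ref{example}, which the proof does not use, explains why nondegeneracy must be assumed.

\section{Bayesian Conditional Posterior for Inference}\label{method}

\subsection{Notations}

Put $g=\log\mu'$, so that $g'=1-2\mu$. For $v=(u,m,p)\in\R^3$ define
\begin{equation}\label{H}
H(v)=\frac{\mu'(u+m)\mu(p)}{\mu'(u+m)\mu(p)+\mu'(m)\{1-\mu(p)\}}
=\mu\{p+g(u+m)-g(m)\}.
\end{equation}
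The variance-weighted projection and the offset of \citet{ON24} are
\[
h_{0i}=H(v_{0i}),\qquad \phi_{0i}=\theta_0h_{0i}+Z_i^T\beta_0,\qquad\text{where } v_{0i}=(\theta_0,Z_i^T\beta_0,p_{0i}).
\]
We also write
\[
V_i=X_i-h_{0i},\qquad e_i=Y_i-\mu(X_i\theta_0+Z_i^T\beta_0),\qquad W_i=\mu'(X_i\theta_0+Z_i^T\beta_0).
\]
The first expression in \eqref{H} says that $h_{0i}=E[X_iW_i\mid Z]/E[W_i\mid Z]$. Together with \eqref{model}, this gives
\begin{equation}\label{orth}
E[V_iW_i\mid Z]=0,\qquad E[e_i\mid X,Z]=0,\qquad E[e_i^2\mid X,Z]=W_i.
\end{equation}

\subsection{Formulation of the Conditional Posteriors}

The procedure first draws $(\tilde\theta,\beta)$ from the posterior of a logistic regression of $Y$ on $(X,Z)$. Separately, it draws $\gamma$ from the posterior of a working logistic regression of $X$ on $Z$. The second posterior does not involve $Y$, so by construction
\begin{equation}\label{cut}
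\gamma\text{ and }Y\text{ are conditionally independent given }(X,Z).
\end{equation}
The draw $\xi=(\tilde\theta,\beta,\gamma)$ determines
\[
h_i=H(v_i),\qquad \phi_i=\tilde\theta h_i+Z_i^T\beta,\qquad\text{where } v_i=(\tilde\theta,Z_i^T\beta,Z_i^T\gamma),
\]
and hence the working log-likelihood
\begin{equation}\label{L}
L_n(\theta)=\sum_{i=1}^n\Big[Y_i\{(X_i-h_i)\theta+\phi_i\}-\log\big\{1+e^{(X_i-h_i)\theta+\phi_i}\big\}\Big],
\end{equation}
which is concave in $\theta$. Given a prior probability density $\pi$ on $\R$, the conditional posterior is
\begin{equation}\tag{$\theta$-\textbf{CP}}
\boxed{\ \Pi_n^\xi(d\theta)\propto\pi(\theta)\exp\{L_n(\theta)\}\,d\theta.\ }
\end{equation}
Inference is based on the marginal posterior $\Pi_n=E[\Pi_n^\xi\mid Y,X,Z]$, whose density is written $f(\theta\mid Y,X,Z)$.

\section{Theoretical Guarantees}\label{theory}

\subsection{Notations and Definitions}

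The symbols $P$, $O_P$ and $o_P$ refer to the joint law of the data and the draw $\xi$. We write $\Phi$ for the standard normal distribution function and $\TV(Q,Q')=\sup_A|Q(A)-Q'(A)|$ for total variation distance. The oracle log-likelihood $L_{0n}$ is \eqref{L} with $(h_{0i},\phi_{0i})$ in place of $(h_i,\phi_i)$. Its score and information at $\theta_0$ are
\[
U_n=L_{0n}'(\theta_0)=\sum_{i=1}^nV_ie_i,\qquad J_n=-L_{0n}''(\theta_0)=\sum_{i=1}^nV_i^2W_i.
\]
Since $0<|V_i|<1$, we have $L_{0n}''<0$ and $|L_{0n}'''|\le n$ everywhere. The oracle estimator and its standard error are
\begin{equation}\label{oracle}
\hat\theta_0=\operatorname*{arg\,max}_{\theta}L_{0n}(\theta),\qquad \sigma_n=\{-L_{0n}''(\hat\theta_0)\}^{-1/2}.
\end{equation}
We will show that the maximizer exists with probability tending to one; when it does not, set $(\hat\theta_0,\sigma_n)=(0,1)$. The display defining $\sigma_n$ in \citet{ON24} has exponent $+1/2$. This is a misprint, since $\sigma_n$ is introduced there as the standard deviation of $\hat\theta_0$ and is used as such in the proof.

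\subsection{Assumptions/Regularity Conditions}

Let $\lambda_n=\sqrt{\log(d\vee n)/n}$. Call an event \emph{negligible} if, for some constants $C,c>0$, its conditional probability given the data is at most $C(d\vee n)^{-c}$ on a set of data of probability at least $1-(d\vee n)^{-c}$. The six conditions listed by \citet{ON24} are as follows, where $C$, $M$ and $M_0$ are constants.
\begin{enumerate}[label=A\arabic*]
\item\label{A1} \textit{Dimension:} $\log d=o(n)$.
\item\label{A2} \textit{Design:} $\max_{i,j}|Z_{ij}|\le C$.
\item\label{A3} \textit{Sparsity:} $\beta_0$ has $s\ge1$ nonzero entries, and $s^2\log(d\vee n)=o(\sqrt n)$.
\item\label{A4} \textit{Outcome model:} with $D=(\tilde\theta,\beta)-(\theta_0,\beta_0)$, the event $\max\{\|D\|_1/s,\|D\|_2/\sqrt s\}\ge M\lambda_n$ is negligible.
\item\label{A5} \textit{Propensity model:} with $\rho_i=Z_i^T\gamma-p_{0i}$, the event $\max_i|\rho_i|\ge M\lambda_n$ is negligible.
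\item\label{A6} \textit{Prior:} $\pi$ is continuous and positive at $\theta_0$, and $|\theta_0|\le M_0$.
\end{enumerate}
The joint probability of a negligible event tends to zero. For the theorem we therefore take from \ref{A4} and \ref{A5} only that
\begin{equation}\label{rates}
\|D\|_1=O_P(s\lambda_n),\qquad \max_i|\rho_i|=O_P(\lambda_n).
\end{equation}

\citet{ON24} also take the oracle model to be regular, without listing this among the conditions. They use that $\hat\theta_0$ is $\sqrt n$-consistent and that $\sigma_n^{-2}$ is of order $n$; see their Section~3.3, their Lemma~1 and the proof of their theorem. We retain only the following consequence, namely that the information does not degenerate:
\begin{equation}\label{N}\tag{N}
n/J_n=O_P(1).
\end{equation}
Their two properties imply \eqref{N}, because $|L_{0n}'''|\le n$ gives
\begin{equation}\label{curv}
|\sigma_n^{-2}-J_n|\le n|\hat\theta_0-\theta_0|
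\end{equation}
whenever the maximizer exists. Thus \eqref{N} does not narrow their setting. Appendix~\ref{example} shows that the theorem is false if nondegeneracy is dropped altogether.

\subsection{Main Results}

\begin{theorem}[\textbf{Posterior Concentration}]\label{main}
Suppose that \ref{A1}--\ref{A6} hold and that the information satisfies \eqref{N}. Then
\[
\TV\big(\Pi_n,N(\hat\theta_0,\sigma_n^2)\big)\prob0 .
\]
In particular, for all $a<b$,
\[
\int_{\hat\theta_0+a\sigma_n}^{\hat\theta_0+b\sigma_n}f(\theta\mid Y,X,Z)\,d\theta\prob\Phi(b)-\Phi(a).
\]
Moreover, $\hat\theta_0-\theta_0$ and $\sigma_n$ are both $O_P(n^{-1/2})$.
\end{theorem}

The second display is Theorem~1 of \citet{ON24}. Their corollary on credible intervals also follows. We state it with the probability taken over repeated samples.

\begin{corollary}\label{coverage}
Let $\hat q_a$ be an $a$-quantile of $\Pi_n$. Under the conditions of Theorem~\ref{main}, for every $\alpha\in(0,1)$,
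\[
P\big(\hat q_{\alpha/2}<\theta_0<\hat q_{1-\alpha/2}\big)\to1-\alpha .
\]
\end{corollary}

Both results are proved in Appendix~\ref{proofs}.

\section{Conclusion}\label{conclusion}

The conditional posterior is asymptotically normal because its score is nearly linear and its log-likelihood is concave. The first stage enters the proof only through \eqref{cut} and \eqref{rates}, so the theorem also covers point estimates with these two properties.

The proof also allows $\theta_0$ to vary with $n$ in a compact set at whose points $\pi$ is continuous and positive. Indeed, no constant in Lemma~\ref{score} depends on $\theta_0$, and along any subsequence on which $\theta_0$ converges one can apply Lemma~\ref{concave} at the limit. In particular, no minimum signal strength is needed.

\appendix

\section{Technical Lemmas and Proofs}\label{proofs}

Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_i|\le B$. The theorem uses the inequality of \citet{Hoeffding63}: $P(|\sum_i\zeta_i|>x)\le2e^{-x^2/(2nB^2)}$. The corollary also uses the Berry--Esseen theorem \citep[Section~XVI.5]{Feller71}: if $\sum_i\zeta_i$ has variance one, then its distribution function differs from $\Phi$ by at most an absolute constant times $B$.

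\subsection{Auxiliary Lemmas}

\begin{lemma}[The score is nearly linear]\label{score}
Assume \ref{A2}--\ref{A5}. There are an absolute constant $K$ and random variables $0\le\Delta_n=o_P(\sqrt n)$ such that, with probability tending to one, both $L=L_n$ and $L=L_{0n}$ satisfy
\begin{equation}\label{linear}
|L'(\theta)-U_n+J_n(\theta-\theta_0)|\le\Delta_n+Kn(\theta-\theta_0)^2\qquad\text{for all }\theta\in\R.
\end{equation}
\end{lemma}

\begin{proof}
For $v=(u,m,p)$ put
\[
\eta_i(\theta,v)=X_i\theta+m+(u-\theta)H(v),\qquad F_i(\theta,v)=\{X_i-H(v)\}\{Y_i-\mu(\eta_i(\theta,v))\}.
\]
Then $L_n'(\theta)=\sum_iF_i(\theta,v_i)$ and $L_{0n}'(\theta)=\sum_iF_i(\theta,v_{0i})$. The functions $\mu,\mu',\mu'',g',g''$ are bounded. By the second expression in \eqref{H}, $H$ and its first and second derivatives are therefore bounded on $\R^3$. Hence, on the convex set $\{|u-\theta|\le2\}$, the first and second derivatives of $\eta_i$, and so those of $F_i$, are bounded by an absolute constant. At the point $(\theta_0,v_{0i})$ the factor $u-\theta$ vanishes, and
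\begin{equation}\label{grad}
F_i=V_ie_i,\qquad \partial_\theta F_i=-V_i^2W_i,\qquad
G_i:=\nabla_vF_i=-e_i\nabla H(v_{0i})-V_iW_i\,(h_{0i},1,0)^T .
\end{equation}

Work on the event $|\tilde\theta-\theta_0|\le1$, whose probability tends to one by \eqref{rates} and \ref{A3}. For $|\theta-\theta_0|\le1$, Taylor's theorem at $(\theta_0,v_{0i})$, summed over $i$, gives \eqref{linear} for $L_n$ with
\[
\Delta_n=\Big|\sum_iG_i^T(v_i-v_{0i})\Big|+K\sum_i\|v_i-v_{0i}\|_2^2 .
\]
The same expansion with $v_{0i}$ in place of $v_i$ gives it for $L_{0n}$. For $|\theta-\theta_0|>1$, \eqref{linear} holds as soon as $K\ge3$, because $|L'|$, $|U_n|$ and $J_n$ are at most $n$.

It remains to bound $\Delta_n$. By \ref{A2} and \eqref{rates}, $\max_i\|v_i-v_{0i}\|_2=O_P(s\lambda_n)$, so the quadratic term is $O_P(ns^2\lambda_n^2)$. The linear term is
\begin{equation}\label{split}
\sum_iG_i^T(v_i-v_{0i})=D^TR_n+\sum_iG_{i3}\rho_i,\qquad R_n=\sum_i\begin{pmatrix}G_{i1}\\G_{i2}Z_i\end{pmatrix}\in\R^{d+1}.
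\end{equation}

Given $Z$, the points $v_{0i}$ are fixed, so the $G_i$ are independent, bounded and, by \eqref{orth}, centered. By \ref{A2}, Hoeffding's inequality and a union bound, $P(\|R_n\|_\infty>x)\le2(d+1)e^{-x^2/(2nB^2)}$ for a constant $B$. Thus $\|R_n\|_\infty=O_P(n\lambda_n)$, and
\[
|D^TR_n|\le\|D\|_1\|R_n\|_\infty=O_P(ns\lambda_n^2).
\]

For the last sum in \eqref{split}, note from \eqref{grad} that $G_{i3}=-e_ih_{0i}(1-h_{0i})$. Given $(X,Z,\gamma)$, the $\rho_i$ are fixed, and by \eqref{cut} the $e_i$ are still independent and centered. The conditional second moment of the sum is therefore at most $\sum_i\rho_i^2=O_P(n\lambda_n^2)$. By Chebyshev's inequality, applied conditionally, the sum is $O_P(\sqrt n\lambda_n)$.

Since $n\lambda_n^2=\log(d\vee n)$, the three bounds give $\Delta_n=O_P(s^2\log(d\vee n))$, which is $o_P(\sqrt n)$ by \ref{A3}.
\end{proof}

The second lemma is deterministic.

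\begin{lemma}[A nearly linear score gives a nearly normal posterior]\label{concave}
Let the probability density $\pi$ be continuous and positive at $\theta_0$. For each $\epsilon>0$ there is $\kappa>0$ with the following property. If $L$ is concave and continuously differentiable, $|\bar\theta-\theta_0|\le\kappa$, $0<\tau\le\kappa$, and
\begin{equation}\label{hyp}
|\tau L'(\bar\theta+\tau t)+t|\le\kappa(1+t^2)\qquad\text{for all }t\in\R,
\end{equation}
then the law with density proportional to $\pi e^L$ is within $\epsilon$ of $N(\bar\theta,\tau^2)$ in total variation.
\end{lemma}

\begin{proof}
It suffices to show that the distance tends to zero along any sequence of triples $(L,\bar\theta,\tau)$ that satisfy the hypotheses with $\kappa\to0$. Put $\ell(t)=L(\bar\theta+\tau t)-L(\bar\theta)$. Integrating \eqref{hyp} gives $|\ell(t)+t^2/2|\le\kappa(|t|+|t|^3)$. Hence, for each $t$,
\[
q(t):=\pi(\bar\theta+\tau t)e^{\ell(t)}\longrightarrow q_0(t):=\pi(\theta_0)e^{-t^2/2}.
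\]
Once $\kappa\le1/8$, the same bound gives $\ell\le1/4$ on $[-1,1]$ and $\ell(\pm1)\le-1/4$. Since $\ell$ is concave and $\ell(0)=0$, we get $\ell(t)\le-|t|/4$ for $|t|\ge1$. Thus $\ell(t)\le1-|t|/4$ for all $t$.

Fix $\delta>0$ with $\pi\le2\pi(\theta_0)$ on $[\theta_0-2\delta,\theta_0+2\delta]$. Eventually $q(t)\le2\pi(\theta_0)e^{1-|t|/4}$ for $|t|\le\delta/\tau$, so $q\,1_{\{|t|\le\delta/\tau\}}\to q_0$ in $L^1$ by dominated convergence. Because $\pi$ integrates to one,
\[
\int_{|t|>\delta/\tau}q(t)\,dt\le\tau^{-1}e^{1-\delta/(4\tau)}\to0 .
\]
So $q\to q_0$ in $L^1$, and $q/\int q$ tends in $L^1$ to the standard normal density. The substitution $\theta=\bar\theta+\tau t$ preserves total variation, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\tau_n=J_n^{-1/2}$, $T_n=\tau_nU_n$ and $\bar\theta_n=\theta_0+\tau_nT_n$. By \eqref{N}, $\tau_n=O_P(n^{-1/2})$. By \eqref{orth}, $E[T_n^2\mid X,Z]=1$, so $T_n=O_P(1)$ and $\bar\theta_n-\theta_0=O_P(n^{-1/2})$. Take $\theta=\bar\theta_n+\tau_nt$ in \eqref{linear}, multiply by $\tau_n$, and use $(T_n+t)^2\le(1+T_n^2)(1+t^2)$. With probability tending to one, both $L=L_n$ and $L=L_{0n}$ then satisfy, for all $t$,
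\begin{equation}\label{scaled}
|\tau_nL'(\bar\theta_n+\tau_nt)+t|\le\kappa_n(1+t^2),\qquad
\kappa_n:=\tau_n\Delta_n+Kn\tau_n^3(1+T_n^2)=o_P(1).
\end{equation}

For $L=L_n$, Lemma~\ref{concave} now gives $\TV(\Pi_n^\xi,N(\bar\theta_n,\tau_n^2))\prob0$.

For $L=L_{0n}$ and $\kappa_n<1/2$, taking $t=\pm2\kappa_n$ in \eqref{scaled} shows that the strictly decreasing function $L_{0n}'$ changes sign between the points $\bar\theta_n\pm2\kappa_n\tau_n$. So the maximizer $\hat\theta_0$ exists with probability tending to one, and $(\hat\theta_0-\bar\theta_n)/\tau_n\prob0$. In particular $\hat\theta_0-\theta_0=O_P(n^{-1/2})$, and then \eqref{curv} and \eqref{N} give $\sigma_n/\tau_n\prob1$. The distance between $N(\bar\theta_n,\tau_n^2)$ and $N(\hat\theta_0,\sigma_n^2)$ therefore tends to zero in probability, and
\[
\TV\big(\Pi_n^\xi,N(\hat\theta_0,\sigma_n^2)\big)\prob0 .
\]

Finally, $\Pi_n$ is the average of $\Pi_n^\xi$ given the data, and $(\hat\theta_0,\sigma_n)$ does not depend on $\xi$. By Jensen's inequality and bounded convergence,
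\[
E\,\TV\big(\Pi_n,N(\hat\theta_0,\sigma_n^2)\big)\le E\,\TV\big(\Pi_n^\xi,N(\hat\theta_0,\sigma_n^2)\big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coverage}]
Given $(X,Z)$, the variable $T_n$ has variance one and is a sum of independent centered terms bounded by $\tau_n=o_P(1)$. The Berry--Esseen theorem and bounded convergence show that $T_n$ converges in law to $N(0,1)$. By the preceding proof, $\TV(\Pi_n,N(\bar\theta_n,\tau_n^2))\prob0$. Hence
\[
Q_n:=\Pi_n\big((-\infty,\theta_0]\big)=\Phi(-T_n)+o_P(1)
\]
converges in law to the uniform distribution on $(0,1)$. The coverage event contains $\{\alpha/2<Q_n<1-\alpha/2\}$ and is contained in $\{\alpha/2\le Q_n\le1-\alpha/2\}$. Both events have probability tending to $1-\alpha$.
\end{proof}

\section{The Need for Nondegenerate Information}\label{example}

The following example satisfies \ref{A1}--\ref{A6} for large $n$, but violates the interval statement of Theorem~\ref{main}. Take $d=1$, $Z_i=1$, $\theta_0=0$, $\beta_0=1$ and $p_{0i}=n$. Give $\theta$ and $\tilde\theta$ the $N(0,1)$ prior, and give $\beta$ and $\gamma$ point mass priors at $1$ and $n$.

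Only \ref{A4} needs checking. Outside an event of probability at most $ne^{-n}+2n^{-2}$, every $X_i$ equals one and $|\sum_ie_i|\le2n\lambda_n$. The first-stage log-likelihood ratio of $\tilde\theta=u$ against $\tilde\theta=0$ is then at most $2n\lambda_n|u|-cn\min(u^2,|u|)$, for an absolute constant $c>0$. It is at least $-1$ for $|u|\le1/n$. For $M\ge4/c$, the posterior probability of $|\tilde\theta|\ge M\lambda_n$ is therefore $O(n^{1-cM^2/2})$. This gives \ref{A4} when $M$ is large.

When every $X_i$ equals one, \eqref{H} and $|g'|\le1$ give $0<X_i-h_i\le e^{|\tilde\theta|-n}$. Thus $\sup_\theta|L_n'(\theta)|\prob0$, and $\Pi_n$ converges in total variation, in probability, to the $N(0,1)$ prior. The oracle maximizer exists unless all the $Y_i$ are equal, and $\sigma_n^{-2}\le ne^{-2n}$. The intervals given by $(a,b)=(-2,-1)$ and $(a,b)=(1,2)$ are then separated by $2\sigma_n\to\infty$. So the smaller of their posterior probabilities tends to zero in probability, whereas the theorem would require both to tend to $\Phi(2)-\Phi(1)$.

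\end{document}
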